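\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T_n}
\newcommand{\FF}{\mathcal F}
\newcommand{\pto}{\xrightarrow{p}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Changepoint Inference for Random Networks with Unknown Attachment Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A growing network may switch from one attachment rule to another at an unknown time. For a preferential attachment network of size $n$ with observed history, Cirkovic, Wang and Zhang proved that a likelihood ratio estimator finds the changepoint to within $o(n)$ steps when both rules are affine. We allow two unknown attachment functions, each sublinear, linear or superlinear, and show that the best possible error is of order $n^\kappa$ for an explicit exponent $\kappa$. The error is bounded unless both functions are superlinear. If both are, $\kappa$ depends on the lowest degree at which they differ. Consistent testing and estimation are possible exactly when $\kappa<1$. One procedure, which knows neither function, attains all of these rates, and it recovers in total variation the normalized likelihood of an observer who knows both. We derive the limit laws, and we also show that the estimator of Cirkovic, Wang and Zhang has a bounded error with exponential tails.
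\end{abstract}

\section{Introduction}

The way in which newcomers to a network choose their links can change abruptly. A platform may replace its recommendation system, or a news event may draw attention to a few accounts. When links carry timestamps, one would like to decide whether a change took place and to identify the first link that it affected. The rules before and after the change are rarely known, and they need not share a parametric form.

A standard setting for this question is the preferential attachment (PA) model \cite{BA}, in which a node of degree $i$ attracts the next edge with weight $f(i)$. For affine functions $f(i)=i+\delta$, Bhamidi, Jin and Nobel \cite{BJN} used the number of leaves to locate a changepoint to within about $\sqrt n$ steps. Banerjee, Bhamidi and Carmichael \cite{BBC} gave a non-parametric estimator with error $o_p(n)$ for functions of at most linear growth. Cirkovic, Wang and Zhang \cite{CWZ} developed a likelihood ratio test for the affine model, and their Theorem 3.5 shows that the maximizer of the likelihood ratio has error $o_p(n)$. They left likelihood methods for general attachment functions as an open direction. Kaddouri, Naulet and Gassiat \cite{KNG} treat late changes in the affine model, and for the labeled graph their supplement gives a polylogarithmic bound on the localization error. If only the final unlabeled graph is seen, the problem is different and $\sqrt n$ cannot be improved \cite{BBCH,DGX}.

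We strengthen the consistency theorem of \cite{CWZ} in three ways. The attachment functions are no longer parametric and may be superlinear. The error $o_p(n)$ is replaced by the optimal order. Finally, our procedure is asymptotically as accurate, for every bounded loss, as the best procedure that knows both functions. As an example, suppose that the offset $\delta$ changes in $f(i)=(i+\delta)^\alpha$. The optimal error is bounded for $0<\alpha\le1$ and is of order $n^{\alpha-1}$ for $1<\alpha<2$, while for $\alpha\ge2$ no consistent estimator exists. If instead $f(i)=i^\alpha$ is altered only at degree $r$, the change can be found if and only if $\alpha<1+1/r$.

The values $1+1/r$ are the connectivity transitions of superlinear PA, predicted in \cite{KR} and established in \cite{OS}; see also \cite{SV}. Here they become limits of statistical inference. For independent observations, random walk limits of changepoint estimators go back to Hinkley \cite{Hi}, and Ritov \cite{Ri} showed that efficient estimation is possible with unknown distributions. We follow his plan of a pilot estimate followed by an estimated likelihood. In a network, however, the law of the observations drifts, and it can do so quickly while a hub forms. The informative steps may also have a vanishing frequency of unknown order.

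Section~\ref{sec:model} introduces the model and its likelihood. Section~\ref{sec:cp} describes the degrees under a changepoint, defines the procedure and states the results. Section~\ref{sec:conc} concludes, and the appendix contains the remaining proofs.

\section{Preferential Attachment Modeling}\label{sec:model}

\subsection{The general preferential attachment model}

As in \cite{CWZ}, the graph $G(2)$ consists of two nodes joined by two edges. At step $k\ge3$, node $k$ is joined to one earlier node $v_k$. Let $\FF_k$ be the history up to step $k$, let $D_v(k)$ be the degree of $v$ in $G(k)$, and let $D^*(k)$ be the largest degree. Write $N_i(k)$ for the number of nodes of degree $i$, and define $N_{>i}(k)$ and $N_{\ge i}(k)$ similarly. Under an attachment function $f:\{1,2,\dots\}\to(0,\infty)$,
\[
\PP(v_k=v\mid\FF_{k-1})=\frac{f(D_v(k-1))}{S_f(k-1)},\qquad S_f(k)=\sum_{v\le k}f(D_v(k)).
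\]
We call $f$ \emph{admissible} if, after multiplication by a constant, it is of one of three types:
\begin{itemize}
\item \emph{sublinear}: $f(i)=o(i)$ and $f(i+1)-f(i)=O(1)$;
\item \emph{linear}: $f(i)=i+O(1)$;
\item \emph{superlinear}: $f(i)=i^\alpha(1+O(1/i))$ for some $\alpha>1$.
\end{itemize}
We always use this normalization, and we set $\alpha=1$ for the first two types. Monotonicity is not required. The letters $c,C$ denote positive constants whose values may vary.

\begin{lemma}\label{lem:S}
Let $f$ be admissible. For every possible graph sequence, $S_f(k)\ge ck$ and
\[
|S_f(k+1)/S_f(k)-1|\le CS_f(k)^{-1/\alpha}.
\]
The right side is always $O(k^{-1/\alpha})$, and it is $O(1/k)$ if $\alpha=1$ or $D^*(k)\ge k/2$. If $\alpha=1$, then also $S_f(k)\le Ck$.
\end{lemma}
\begin{proof}
The degrees sum to $2k$, so $N_1(k)+N_2(k)\ge k/2$. These two facts give the bounds on $S_f(k)$. Attaching to a node of degree $d$ changes $S_f$ by $f(1)+f(d+1)-f(d)=O(d^{\alpha-1})=O(S_f(k)^{1-1/\alpha})$.
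\end{proof}

\subsection{Likelihood inference}

Fix $\gamma\in(0,1/2)$ and let $\TT=\{\lfloor\gamma n\rfloor,\dots,\lfloor(1-\gamma)n\rfloor\}$. Under $\PP_\tau$, with $\tau\in\TT$, the steps $k\le\tau$ use $f_1$ and the steps $\tau<k\le n$ use $f_2$. The two functions are fixed, admissible and not proportional, with exponents $\alpha_1,\alpha_2$. We observe $G(2),\dots,G(n)$.

Write $S_j=S_{f_j}$, and let $X_k=D_{v_k}(k-1)$ be the degree selected at step $k$. Under $f_j$ its conditional law is
\[
P_{j,k}(i)=\frac{N_i(k-1)f_j(i)}{S_j(k-1)}.
\]
We write $P_k$ for whichever of these two laws is in force. An observer who knows $f_1$ and $f_2$ can compute the normalized likelihood of the changepoint,
\[
\pi_n(t)\ \propto\ \prod_{k=3}^{t}\frac{f_1(X_k)}{S_1(k-1)}\prod_{k=t+1}^{n}\frac{f_2(X_k)}{S_2(k-1)},\qquad t\in\TT.
\]
This probability vector is the posterior under a uniform prior, and it is sufficient for $\tau$. Our aim is to recover it without knowing $f_1$ or $f_2$.

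\section{Changepoint detection}\label{sec:cp}

If at least one of $f_1,f_2$ is not superlinear, set $\kappa=0$. Otherwise set
\[
\kappa=r\beta,\qquad \beta=\min(\alpha_1,\alpha_2)-1,\qquad
r=\begin{cases}1,&\alpha_1\ne\alpha_2,\\ \min\{i:f_1(i)\ne f_2(i)\},&\alpha_1=\alpha_2.\end{cases}
\]
Unless stated otherwise, limits are taken as $n\to\infty$ and hold uniformly in $\tau\in\TT$. We write w.h.p.\ for ``with probability tending to one''. Intervals of steps consist of integers, and $J_n=[\gamma n/2,n]$.

\subsection{Degree distribution under changepoint}

When $\kappa=0$, every step carries a fixed amount of information about the rule in force.

\begin{lemma}\label{lem:sep}
If $\kappa=0$, there are $i_0$ and $c>0$ such that w.h.p.
\[
\min_{k\in J_n}\max_{i\le i_0}|P_{1,k}(i)-P_{2,k}(i)|\ge c.
\]
\end{lemma}

The next lemma describes the large degrees before the change.

\begin{lemma}\label{lem:large}
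Run the process forever with an admissible function $f$.
\begin{enumerate}
\item[(i)] If $f$ is not superlinear, then
$\displaystyle\lim_{M\to\infty}\limsup_{k\to\infty}\frac1k\,\EE\sum_{i\ge M}iN_i(k)=0$.
\item[(ii)] If $f$ is superlinear, then almost surely one node, called the hub, has degree $(1+o(1))k$, and all other degrees stay below a finite random bound.
\end{enumerate}
\end{lemma}

When both functions are superlinear, the hub takes almost every edge, and the information lies in the rare steps that avoid it.

\begin{lemma}\label{lem:counts}
Let $\kappa>0$ and $\rho=\min(r,\lceil1/\beta\rceil)$. For $i\le\rho$ put $b_i=\prod_{l=1}^{i-1}f_1(l)/(1-l\beta)$. The second largest degree of $G(n)$ is $O_p(1)$. For some $\epsilon>0$, uniformly in $k\in J_n$,
\begin{align*}
D^*(k)&=(1+o_p(1))k, & S_j(k)&=(1+o_p(1))k^{\alpha_j},\\
N_\rho(k)&=(1+o_p(1))b_\rho k^{1-(\rho-1)\beta}, & N_{>\rho}(k)&=O_p(n^{1-(\rho-1)\beta-\epsilon}).
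\end{align*}
\end{lemma}

Note that $\rho=r$ if $\kappa<1$. For pure powers and no changepoint, the hub and these counts are known from \cite{OS,SV}. We give direct proofs in the form needed here.

\subsection{Screening for a changepoint}

Let $g=\log n$. For a set $A$ of steps, define the number of hits and the exposure of degree $i$ by
\[
H_i(A)=\#\{k\in A:X_k=i\},\qquad E_i(A)=\sum_{k\in A}N_i(k-1).
\]
For $i\ge1$, $t\in\TT$ and integers $1\le h\le n/g^2$, put $A=(t-h,t]$, $B=(t,t+h]$ and
\[
T(i,t,h)=H_i(A)-\frac{E_i(A)}{E_i(A\cup B)}H_i(A\cup B),
\]
with $0/0=0$. We call $(i,t,h)$ an \emph{alarm} if
\begin{equation}\label{eq:alarm}
|T(i,t,h)|>H_i(A\cup B)/g+g^4 .
\end{equation}
The hypothesis of no changepoint is rejected if there is an alarm. In that case, let $(\hat r,\tilde\tau,\hat h)$ be an alarm with the smallest $h$. The preference for the narrowest significant window is borrowed from \cite{BCF}. Here it selects both the informative degree and the time scale.

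\subsection{The estimated likelihood}

Let $M=\lceil g^{1/4}\rceil$, and reduce the data to
\[
Y_k=\begin{cases}\min(X_k,M),&\hat h\le g^5,\\ 1_{\{X_k=\hat r\}},&\hat h>g^5.\end{cases}
\]
Estimate the likelihood ratio of one step from the windows $A'=(\tilde\tau-3\hat h,\tilde\tau-2\hat h]$ and $B'=(\tilde\tau+2\hat h,\tilde\tau+3\hat h]$ by
\[
\hat q(y)=\frac{\#\{k\in A':Y_k=y\}+g^{7/2}}{\#\{k\in B':Y_k=y\}+g^{7/2}}.
\]
The estimated likelihood is the probability vector
\[
\hat\pi_n(t)\ \propto\ 1_{\{|t-\tilde\tau|\le2\hat h\}}\prod_{k=\tilde\tau-2\hat h+1}^{t}\hat q(Y_k),\qquad t\in\TT .
\]
If there is no alarm, let $\hat\pi_n$ be uniform. Our estimator $\hat\tau_n$ is the smallest median of $\hat\pi_n$. We take $n$ large enough that all windows lie in $J_n$. Apart from the data, the construction uses only $\gamma$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] If a single admissible function governs all steps, then w.h.p.\ there is no alarm.
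\item[(ii)] If $\kappa<1$, then under $\PP_\tau$ there is an alarm w.h.p., and
\[
\sum_{t\in\TT}|\hat\pi_n(t)-\pi_n(t)|\pto0,\qquad \hat\tau_n-\tau=O_p(n^\kappa).
\]
\end{enumerate}
\end{theorem}

In particular, $\hat\tau_n-\tau=O_p(1)$ in the affine model, and also for the changes from linear to sublinear attachment that were simulated in \cite{CWZ}. The total variation statement gives optimality beyond the rate.

\begin{corollary}\label{cor:eff}
Let $\kappa<1$, let $\lambda_n:\mathbb Z\to[0,1]$ be any loss functions, and let $\hat a_n$ minimize $\sum_t\lambda_n(a-t)\hat\pi_n(t)$ over $a\in\TT$. For any intervals $U_n\subset\TT$ with $|U_n|/n^\kappa\to\infty$,
\[
\frac1{|U_n|}\sum_{\tau\in U_n}\EE_\tau\lambda_n(\hat a_n-\tau)\le\inf_{a_n}\frac1{|U_n|}\sum_{\tau\in U_n}\EE_\tau\lambda_n(a_n-\tau)+o(1).
\]
The infimum is over all $\TT$-valued estimators, which may depend on $f_1,f_2$ and $U_n$. Moreover, a set of $\hat\pi_n$-mass at least $1-\epsilon$ contains $\tau$ with probability at least $1-\epsilon-o(1)$, on average over $\tau\in U_n$.
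\end{corollary}

Neither the exponent $\kappa$ nor the restriction $\kappa<1$ can be improved.

\begin{theorem}\label{thm:lower}
Let $\kappa>0$ and $d_n=o(n^{\min(\kappa,1)})$. Every estimator $a_n$, even one that depends on $f_1$ and $f_2$, satisfies
\[
\frac1{|\TT|}\sum_{\tau\in\TT}\PP_\tau(|a_n-\tau|\le d_n)\to0 .
\]
If $\kappa\ge1$ and $\tau=\lfloor nt^\star\rfloor$, no estimator is consistent for every $t^\star\in[\gamma,1-\gamma]$. For each such $t^\star$, every test of $\PP_\tau$ against the process that uses only $f_1$ has a sum of error probabilities bounded away from zero.
\end{theorem}

We next describe the limit laws. For $0<\kappa<1$ and $\tau/n\to t^\star$, define
\begin{equation}\label{eq:mu}
\mu_j=b_rf_j(r)(t^\star)^{-\kappa}\,1_{\{\alpha_j=1+\beta\}},\qquad j=1,2.
\end{equation}
These two numbers are different, and one of them is zero if $\alpha_1\ne\alpha_2$.

\begin{theorem}\label{thm:limit}
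Suppose that $\tau/n\to t^\star\in(\gamma,1-\gamma)$.
\begin{enumerate}
\item[(i)] Let neither function be superlinear, and suppose that $N_i(\tau)/\tau\pto p_i$ for constants $p_i$. Put $Q_j(i)=p_if_j(i)/\sum_lp_lf_j(l)$. Let $\xi_k$ be independent, with law $Q_1$ for $k\le0$ and $Q_2$ for $k\ge1$. Define $Z(0)=0$ and $Z(k)-Z(k-1)=\log(Q_1(\xi_k)/Q_2(\xi_k))$. Then
\[
\hat\pi_n(\tau+\cdot)\Rightarrow e^{Z(\cdot)}\Big/\sum_{k\in\mathbb Z}e^{Z(k)}\qquad\text{in }\ell^1(\mathbb Z).
\]
\item[(ii)] Let $0<\kappa<1$. Let $\Pi$ be a Poisson process with intensity $\mu_1$ on $(-\infty,0]$ and $\mu_2$ on $(0,\infty)$. Then $n^{-\kappa}(\hat\tau_n-\tau)$ converges in law to the median of the density proportional to
\begin{equation}\label{eq:wstar}
w^*(u)=e^{(\mu_2-\mu_1)u}\times\begin{cases}(\mu_1/\mu_2)^{\Pi(0,u]},&u\ge0,\\(\mu_2/\mu_1)^{\Pi(u,0]},&u<0,\end{cases}
\end{equation}
where every zeroth power equals one.
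\item[(iii)] If $f_1$ is superlinear and $f_2$ is sublinear, then $\hat\tau_n=\tau$ w.h.p.
\end{enumerate}
\end{theorem}

The convergence assumed in (i) holds for affine $f_1$ \cite[Theorem 8.3]{vdH}; see \cite{RTV} for more general functions. If $\alpha_1<\alpha_2$, the limit in (ii) is $(\log2-\mathcal E)/\mu_1$ with $\mathcal E$ standard exponential. If $\alpha_1>\alpha_2$, it is $(\mathcal E-\log2)/\mu_2$.

\subsection{The likelihood ratio estimator}

Finally, let $f_j(i)=i+\delta_j$ with $\delta_1\neq\delta_2$ in $[\eta,K]\subset(-1,\infty)$. In the estimator $\hat t_n$ of \cite{CWZ}, the point $n\hat t_n\in\TT$ maximizes the likelihood jointly with the two offsets in $[\eta,K]$. The following finite sample bound sharpens their consistency theorem for this same estimator, and it also covers changes that shrink with $n$.

\begin{theorem}\label{thm:affine}
There are $c,C>0$, depending only on $\gamma,\eta,K$, such that for all $n\ge3/\gamma$, $\tau\in\TT$ and $z>0$,
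\[
\PP_\tau\left(|n\hat t_n-\tau|\ge z(\delta_1-\delta_2)^{-2}\right)\le Ce^{-cz}.
\]
\end{theorem}

\section{Conclusion}\label{sec:conc}

For every pair of admissible attachment functions, we have determined whether a changepoint can be found and how accurately. Knowing the functions gives no asymptotic advantage.

Several questions remain. Functions such as $i\log i$ are not admissible, and our regularity conditions also exclude some of the functions allowed in \cite{BBC}. Our test is consistent, but unlike the affine test of \cite{CWZ} it comes with no limiting null distribution. The powers of $\log n$ were chosen to keep the proofs short, and they would need calibration for networks of moderate size.

\begin{thebibliography}{99}
\bibitem{BBC} S. Banerjee, S. Bhamidi and I. Carmichael. Fluctuation bounds for continuous time branching processes and evolution of growing trees with a change point. \emph{Ann. Appl. Probab.}, 33:2919--2980, 2023.
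\bibitem{BA} A.-L. Barab\'asi and R. Albert. Emergence of scaling in random networks. \emph{Science}, 286:509--512, 1999.
\bibitem{BCF} R. Baranowski, Y. Chen and P. Fryzlewicz. Narrowest-over-threshold detection of multiple change points and change-point-like features. \emph{J. R. Stat. Soc. B}, 81:649--672, 2019.
\bibitem{BBCH} G. Bet, K. Bogerd, R. M. Castro and R. van der Hofstad. Detecting a late changepoint in the preferential attachment model. \emph{Bernoulli}, 32:1853--1879, 2026.
\bibitem{BJN} S. Bhamidi, J. Jin and A. Nobel. Change point detection in network models: preferential attachment and long range dependence. \emph{Ann. Appl. Probab.}, 28:35--78, 2018.
\bibitem{CWZ} D. Cirkovic, T. Wang and X. Zhang. Likelihood-based inference for random networks with changepoints. arXiv:2206.01076.
\bibitem{Da} B. Davis. Reinforced random walk. \emph{Probab. Theory Related Fields}, 84:203--229, 1990.
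\bibitem{DGX} H. Du, S. Gong and J. Xu. A proof of the changepoint detection threshold conjecture in preferential attachment models. \emph{COLT}, 2025. arXiv:2502.00514.
\bibitem{Hi} D. V. Hinkley. Inference about the change-point in a sequence of random variables. \emph{Biometrika}, 57:1--17, 1970.
\bibitem{vdH} R. van der Hofstad. \emph{Random Graphs and Complex Networks}, Volume 1. Cambridge University Press, 2017.
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{KNG} I. Kaddouri, Z. Naulet and \'E. Gassiat. On the impossibility of detecting a late change-point in the preferential attachment random graph model. arXiv:2407.18685.
\bibitem{KR} P. L. Krapivsky and S. Redner. Organization of growing random networks. \emph{Phys. Rev. E}, 63:066123, 2001.
\bibitem{OS} R. Oliveira and J. Spencer. Connectivity transitions in networks with super-linear preferential attachment. \emph{Internet Math.}, 2:121--163, 2005.
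\bibitem{Ri} Y. Ritov. Asymptotic efficient estimation of the change point with unknown distributions. \emph{Ann. Statist.}, 18:1829--1839, 1990.
\bibitem{RTV} A. Rudas, B. T\'oth and B. Valk\'o. Random trees and general branching processes. \emph{Random Structures Algorithms}, 31:186--202, 2007.
\bibitem{SV} S. Sethuraman and S. C. Venkataramani. On the growth of a superlinear preferential attachment scheme. In \emph{Probability and Analysis in Interacting Physical Systems}. Springer, 2019.
\end{thebibliography}

\appendix
\section{Proofs}

To prove uniformity in $\tau$, we consider an arbitrary sequence $\tau\in\TT$ and pass to a subsequence along which $\tau/n\to t^\star$. Put $s=\lceil n^\kappa\rceil$.

We use two standard facts about adapted events. If the sum of their conditional probabilities is $o_p(1)$, then w.h.p.\ none occurs, and if it is $O_p(1)$, then so is the number that occur. For an infinite sequence, L\'evy's extension of the Borel--Cantelli lemma says that, almost surely, finitely many occur if this sum converges, and otherwise their number is asymptotic to the partial sums.

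\subsection{Proof of Theorem \ref{thm:main}}

We first record some consequences of the lemmas in the text. Each $N_i$ changes by at most one per step. Hence Lemma~\ref{lem:S} gives, for some $\epsilon>0$ and large $n$,
\begin{equation}\label{eq:stat}
\sum_{i\le g}|P_{j,k}(i)-P_{j,\tau}(i)|\le n^{-\epsilon}\qquad\text{if }|k-\tau|\le g^6 .
\end{equation}
If $\kappa>0$, Lemma~\ref{lem:counts} gives, uniformly on $J_n$,
\begin{equation}\label{eq:rare}
\begin{split}
P_{j,k}(\rho)&=(1+o_p(1))b_\rho f_j(\rho)k^{1-(\rho-1)\beta-\alpha_j},\\
P_{j,k}(\{i:\rho<i<D^*(k-1)\})&=O_p(n^{-\rho\beta-\epsilon}).
\end{split}
\end{equation}
Now let $0<\kappa<1$ and $I_n=\{k:|k-\tau|\le sg^6\}$. By \eqref{eq:rare} and \eqref{eq:mu}, the following holds.
\begin{itemize}
\item[($*$)] Uniformly on $I_n$, $sP_{j,k}(r)\pto\mu_j$. W.h.p.\ no step in $I_n$ selects a node of degree greater than $r$ other than the hub. If $\mu_j=0$, then w.h.p.\ no step in $I_n$ governed by $f_j$ selects degree $r$.
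\end{itemize}
If in addition $\alpha_1=\alpha_2$, then $f_1=f_2$ below $r$, and $f_2/f_1=1+O(1/n)$ at the hub. So, uniformly on $J_n$,
\begin{equation}\label{eq:Sratio}
S_2(k)/S_1(k)=1+b_r(f_2(r)-f_1(r))k^{-\kappa}+o_p(1/s).
\end{equation}

We need three further lemmas, which are proved in Section~\ref{sec:support}. For a set $I$ of degrees, let $H_I(A)=\sum_{i\in I}H_i(A)$ and $\Lambda_I(A)=\sum_{k\in A}P_k(I)$.

\begin{lemma}\label{lem:conc}
W.h.p., for all intervals $A\subset(2,n]$ and all $I$ of the form $\{i\}$ or $[i,\infty)$,
\[
|H_I(A)-\Lambda_I(A)|\le\Lambda_I(A)/g^2+4g^3 .
\]
\end{lemma}

\begin{lemma}\label{lem:screen}
Theorem~\ref{thm:main}(i) holds. If $\kappa<1$, then w.h.p.\ there is an alarm, $csg^4\le\hat h\le Csg^4$ and $|\tilde\tau-\tau|<\hat h$. If $0<\kappa<1$, then also $\hat r=r$ w.h.p.
\end{lemma}

The third lemma is a conditional version of the square root bound for likelihood ratios in \cite{IH}.

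\begin{lemma}\label{lem:tail}
Let $a\le\tau\le b$, and let $W_k>0$ be $\FF_k$-measurable for $k\in(a,b]$. Let $\Omega$ be the event that, for all these $k$,
\begin{equation}\label{eq:W}
\EE[W_k\mid\FF_{k-1}]\le e^{C/s},\qquad \EE[W_k^{1/2}\mid\FF_{k-1}]\le e^{-c/s}.
\end{equation}
Put $V(t)=\prod_{k\in(t\wedge\tau,t\vee\tau]}W_k$ for $t\in[a,b]$. There is $C'=C'(c,C)$ such that, for integers $m\ge1$,
\[
\EE\Big[\Big(s^{-1}\sum_{|t-\tau|>ms}V(t)\Big)^{1/2}1_\Omega\Big]\le C'e^{-cm}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:screen}, only the two displayed claims remain. The lemma also shows that w.h.p.\ $Y_k=\min(X_k,M)$ when $\kappa=0$, and $Y_k=1_{\{X_k=r\}}$ when $\kappa>0$, so we take these as the definitions of $Y_k$. Further, w.h.p.\ $A'$ precedes the change, $B'$ follows it, and both lie within $4\hat h$ of $\tau$. The support of $\hat\pi_n$ lies within $3\hat h$ of $\tau$ and contains all $t\in\TT$ with $|t-\tau|\le\hat h$.

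For $t\in\TT$, let $w(t)=\pi_n(t)/\pi_n(\tau)$ and $\hat w(t)=\hat\pi_n(t)/\hat\pi_n(\tau)$. On their supports, these are the products over $k\in(t\wedge\tau,t\vee\tau]$ of factors $R_k$ and $\hat R_k$. Here
\[
R_k=\frac{P_{1,k}(X_k)}{P_{2,k}(X_k)},\qquad\hat R_k=\hat q(Y_k)\qquad(k>\tau),
\]
and for $k\le\tau$ the factors are the reciprocals of these expressions. We prove:
\begin{enumerate}
\item[(a)] $s^{-1}\sum_{|t-\tau|>ms}(w(t)+\hat w(t))\pto0$ as $n\to\infty$ and then $m\to\infty$;
\item[(b)] $\max_{|t-\tau|\le ms}|w(t)-\hat w(t)|\pto0$ for every $m$;
\item[(c)] $s/\sum_tw(t)=O_p(1)$.
\end{enumerate}
Since $\|\hat\pi_n-\pi_n\|_1\le2\sum|w-\hat w|/\sum w$, these give the first claim. By (a) and (c), $\pi_n$ concentrates within $O_p(s)$ of $\tau$, so the second claim follows.

For $w$, statement (a) follows from Lemma~\ref{lem:tail}. Indeed, $\EE[R_k\mid\FF_{k-1}]=1$, and
\[
1-\EE[R_k^{1/2}\mid\FF_{k-1}]=\frac12\sum_i\left(P_{1,k}(i)^{1/2}-P_{2,k}(i)^{1/2}\right)^2\ge c/s
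\]
throughout $J_n$ w.h.p. This uses Lemma~\ref{lem:sep} if $\kappa=0$, and the term $i=r$ with \eqref{eq:rare} otherwise. Below, a formula written only for $k>\tau$ holds for $k\le\tau$ with the subscripts $1$ and $2$ interchanged.

\medskip\noindent\emph{The case $\kappa=0$.} Here $s=1$, and (c) holds because $w(\tau)=1$. Let $\bar P_{j,k}$ be the image of $P_{j,k}$ under $i\mapsto\min(i,M)$. Lemma~\ref{lem:conc} and \eqref{eq:stat} show that w.h.p., for all $y\le M$ and $|k-\tau|\le g^6$, the count of $y$ in $A'$ differs from $\hat h\bar P_{1,k}(y)$ by at most $\hat h\bar P_{1,k}(y)/g^2+5g^3$. The same holds for $B'$ and $\bar P_{2,k}$. Thus
\begin{equation}\label{eq:qhat}
\hat q(y)=(1+O(g^{-1/2}))\frac{\bar P_{1,k}(y)+\zeta}{\bar P_{2,k}(y)+\zeta},\qquad \zeta=\frac{g^{7/2}}{\hat h}\le\zeta_n:=Cg^{-1/2}.
\end{equation}
Note that $M\zeta_n\to0$. Fix $\epsilon>0$. W.h.p., for $\tau<k\le\tau+g^6$,
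\[
\hat R_k\le W_k:=(1+\epsilon)\frac{\bar P_{1,k}(Y_k)+\zeta_n}{\bar P_{2,k}(Y_k)}.
\]
The variable $W_k$ is $\FF_k$-measurable, and its conditional mean is at most $(1+\epsilon)(1+M\zeta_n)$. By the Cauchy--Schwarz inequality,
\[
\EE[W_k^{1/2}\mid\FF_{k-1}]\le\sqrt{1+\epsilon}\,\Big(\sum_y\sqrt{\bar P_{1,k}(y)\bar P_{2,k}(y)}+\sqrt{M\zeta_n}\Big).
\]
Eventually $M>i_0$, so by Lemma~\ref{lem:sep} the sum is w.h.p.\ at most $1-c$. For small $\epsilon$, condition \eqref{eq:W} therefore holds w.h.p., and (a) follows.

For (b), fix the difference $k-\tau$. All factors $R_k$ are $O_p(1)$, so it suffices to show $\hat R_k-R_k\pto0$. Define $\bar R_k$ like $R_k$, with $\bar P_{j,k}(Y_k)$ in place of $P_{j,k}(X_k)$. It has mean one. For $k>\tau$,
\[
\left|\frac{\bar P_{1,k}(Y_k)+\zeta}{\bar P_{2,k}(Y_k)+\zeta}-\bar R_k\right|\le\frac{\zeta_n}{\bar P_{2,k}(Y_k)}(1+\bar R_k)\pto0,
\]
because $\EE[1/\bar P_{2,k}(Y_k)]\le M$. By \eqref{eq:qhat}, $\hat R_k-\bar R_k\pto0$ on both sides of $\tau$.

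It remains to compare $\bar R_k$ with $R_k$. They are equal unless $X_k\ge M$. If $f_1$ is superlinear, Lemma~\ref{lem:large}(ii) shows that w.h.p.\ the hub is the only node of $G(k-1)$ with degree at least $M$, and then $\bar R_k=R_k$. Otherwise, Lemmas~\ref{lem:S} and~\ref{lem:large}(i) give $P_{1,k}([M,\infty))\pto0$. For $k\le\tau$ this means that $X_k<M$ w.h.p. For $k>\tau$, both $R_k1_{\{X_k\ge M\}}$ and $\bar R_k1_{\{X_k\ge M\}}$ have conditional mean $P_{1,k}([M,\infty))$, so both tend to zero in probability. This proves (b).

\medskip\noindent\emph{The case $0<\kappa<1$.} By ($*$), Lemma~\ref{lem:conc} and $\hat h\asymp sg^4$,
\[
H_r(A')=(\mu_1+o_p(1))\hat h/s,\qquad H_r(B')=(\mu_2+o_p(1))\hat h/s .
\]
Consequently
\begin{equation}\label{eq:qsparse}
\hat q(1)\pto\mu_1/\mu_2\in[0,\infty],\qquad s\log\hat q(0)\pto\mu_2-\mu_1 .
\end{equation}
The true ratio $P_{1,k}(X_k)/P_{2,k}(X_k)$ satisfies the same two relations, uniformly on $I_n$, at the steps with $X_k=r$ and $X_k\ne r$ respectively. For $X_k=r$ this follows from \eqref{eq:rare}. By ($*$), every other step selects the hub or a degree below $r$. If $\alpha_1=\alpha_2$, the ratio at such a step is $(1+O(1/n))S_2(k-1)/S_1(k-1)$, and \eqref{eq:Sratio} applies. If $\alpha_1\ne\alpha_2$, then $r=1$ and the step selects the hub, whose probability under $f_j$ is $1-(\mu_j+o_p(1))/s$.

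Let $w_n^*$ be given by \eqref{eq:wstar}, with $\Pi$ replaced by the points $\{(k-\tau)/s:X_k=r\}$. There are $O_p(1)$ of these points in $[-m,m]$, and w.h.p.\ none of them lies on a side where $\mu_j=0$. Hence both $w(t)$ and $\hat w(t)$ equal
\begin{equation}\label{eq:approx}
w_n^*((t-\tau)/s)+o_p(1),\qquad\text{uniformly for }t\in\TT,\ |t-\tau|\le ms.
\end{equation}
This proves (b). With probability at least $1-C\epsilon-o(1)$ there is no point in $[-\epsilon,\epsilon]$. At least one half of the corresponding interval of steps lies in $\TT$. For small $\epsilon$, \eqref{eq:approx} then gives $\sum_tw(t)\ge\epsilon s/2$, which proves (c).

Finally we prove (a) for $\hat w$. Let $k\in I_n$ with $k>\tau$. If $\mu_2=0$, then by ($*$) and \eqref{eq:qsparse} w.h.p.\ all these factors satisfy $\hat R_k\le W_k:=e^{-\mu_1/(2s)}$, and \eqref{eq:W} holds. If $\mu_2>0$, then w.h.p.
\[
\hat R_k\le W_k:=\begin{cases}\mu_1/\mu_2+\epsilon,&X_k=r,\\ e^{(\mu_2-\mu_1+\epsilon)/s},&X_k\ne r.\end{cases}
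\]
By ($*$), w.h.p.\ $\EE[W_k\mid\FF_{k-1}]\le e^{C/s}$ for all these $k$, and uniformly in $k$,
\[
s\left(\EE[W_k^{1/2}\mid\FF_{k-1}]-1\right)\pto\mu_2\left(\sqrt{\mu_1/\mu_2+\epsilon}-1\right)+\frac{\mu_2-\mu_1+\epsilon}2 .
\]
At $\epsilon=0$ the limit is $-(\sqrt{\mu_1}-\sqrt{\mu_2})^2/2<0$. So \eqref{eq:W} holds w.h.p.\ for small $\epsilon$, and Lemma~\ref{lem:tail} gives (a).
\end{proof}

\subsection{Supporting lemmas for the proof of Theorem \ref{thm:main}}\label{sec:support}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
For $|u|\le1$ we have $e^u-1\le u+u^2$. Successive conditioning shows that $\exp\{u(H_I(A)-\Lambda_I(A))-u^2\Lambda_I(A)\}$ has mean at most one. Apply Markov's inequality at level $n^4$ with $u=\pm g^{-2}$. There are at most $2n^3$ nontrivial pairs $(I,A)$, so the failure probability is at most $4/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:screen}]
We work on the event of Lemma~\ref{lem:conc}. With $\omega=E_i(A)/E_i(A\cup B)$,
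\begin{equation}\label{eq:T}
T(i,t,h)=(1-\omega)H_i(A)-\omega H_i(B).
\end{equation}
Write $P_k(i)=N_i(k-1)a_k$, where $a_k=f_j(i)/S_j(k-1)$ and $f_j$ is the function in force. Suppose that
\begin{equation}\label{eq:flat}
\max_{k\in A\cup B}a_k\le\Big(1+\frac1{4g}\Big)\min_{k\in A\cup B}a_k .
\end{equation}
Since $(1-\omega)E_i(A)=\omega E_i(B)$, we get $|(1-\omega)\Lambda_i(A)-\omega\Lambda_i(B)|\le\Lambda_i(A\cup B)/(4g)$. Therefore
\[
|T|\le\Big(\frac1{4g}+\frac1{g^2}\Big)\Lambda_i(A\cup B)+8g^3,\qquad \Lambda_i(A\cup B)\le2H_i(A\cup B)+8g^3 .
\]
So \eqref{eq:flat} rules out \eqref{eq:alarm} for large $n$. Without a changepoint, Lemmas~\ref{lem:S} and~\ref{lem:large}(ii) show that w.h.p.\ $a_k$ varies by a factor $1+O(g^{-2})$ in every window. This proves Theorem~\ref{thm:main}(i).

Let $\kappa=0$. By Lemma~\ref{lem:S}, \eqref{eq:flat} holds whenever $h\le g^5$ and $|t-\tau|\ge h$. By Lemma~\ref{lem:sep}, w.h.p.\ some $i\le i_0$ has $|P_{1,\tau}(i)-P_{2,\tau}(i)|\ge c$. This forces $N_i(\tau-1)\ge c'n$, because $S_j(k)\ge ck$. For this $i$, $t=\tau$ and $h=\lceil C_0g^4\rceil$, we thus have $\omega\to1/2$. By \eqref{eq:stat} and \eqref{eq:T},
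\[
T=\tfrac h2\left(P_{1,\tau}(i)-P_{2,\tau}(i)\right)+o(h),
\]
which is an alarm if the constant $C_0$ is large. Hence $\hat h\le\lceil C_0g^4\rceil$ and $|\tilde\tau-\tau|<\hat h$. Any alarm has $g^4<|T|\le h$, which gives the lower bound on $\hat h$.

Let $0<\kappa<1$. By Lemmas~\ref{lem:S} and~\ref{lem:counts}, w.h.p.\ \eqref{eq:flat} holds whenever $|t-\tau|\ge h$. By \eqref{eq:Sratio}, it holds in all windows when $i<r$. For $i=r$, $t=\tau$ and $h=\lceil C_0sg^4\rceil$, Lemma~\ref{lem:counts} gives $\omega\pto1/2$, and ($*$) gives
\[
T=(\mu_1-\mu_2+o_p(1))\frac h{2s},\qquad H_r(A\cup B)=O_p(g^4).
\]
For large $C_0$ this is an alarm w.h.p. So the selected alarm has $\hat h\le Csg^4$, $|\tilde\tau-\tau|<\hat h$ and $\hat r\ge r$, and its window lies in $I_n$. An alarm requires $H_i(A\cup B)\ge|T|>g^4$. For $i>r$, ($*$) gives $H_i(I_n)\le1$, since the hub is selected at most once at each degree. Thus $\hat r=r$. Finally, $H_r(A\cup B)\le Ch/s+4g^3$ gives $\hat h\ge csg^4$.
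\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Whether \eqref{eq:W} holds at step $k$ is determined by $\FF_{k-1}$. Replace $W_k$ by $e^{-2c/s}$ when it fails. This changes nothing on $\Omega$, so we may assume that \eqref{eq:W} always holds.

For $l\ge m$ and either sign, consider a nonempty block of points $t=\tau\pm(ls+u)\in[a,b]$, $1\le u\le s$. The sum of $V(t)/s$ over the block equals $V(\tau\pm ls)\bar V$, where $\bar V$ is $1/s$ times a sum of at most $s$ products of at most $s$ factors. The quantities $V(\tau\pm ls)$ and $\bar V$ involve two disjoint intervals of steps. Given the past before its own interval, $V(\tau\pm ls)^{1/2}$ has conditional mean at most $e^{-cl}$. By Jensen's inequality, the corresponding bound for $\bar V^{1/2}$ is $e^{C/2}$. Conditioning first at the start of the later interval bounds the mean of their product by $e^{C/2-cl}$. Now sum over the blocks, using subadditivity of the square root.
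\end{proof}

\subsection{Proofs of Lemmas \ref{lem:sep}--\ref{lem:counts}}

\begin{proof}[Proof of Lemma \ref{lem:large}]
(i) Suppose that $f$ is sublinear. For $M\ge2$,
\[
\sum_{i\ge2M}iN_i(k)\le2\sum_v(D_v(k)-M)_+=2\,\#\{l\le k:X_l\ge M\}.
\]
By Lemma~\ref{lem:S}, each step has $X_l\ge M$ with probability at most $C\sup_{i\ge M}f(i)/i$. This proves the claim.

Suppose that $f$ is linear, and put $\phi(i)=\prod_{l<i}(1+1/f(l))\asymp i$. Fix $\epsilon\in(0,1)$ and let $m=\lceil\epsilon k\rceil$. For $l\ge m$ define
\[
\Phi_l=\sum_{v\le l}\phi(D_v(l))\asymp l,\qquad \Psi_l=\sum_{v\le m}\phi(D_v(l)),\qquad x_l=\Psi_l/\Phi_l .
\]
Since $\phi(i+1)-\phi(i)=\phi(i)/f(i)$, the increments of $\Phi$ and $\Psi$ are bounded, with conditional means $1+\Phi_l/S_f(l)$ and $\Psi_l/S_f(l)$. Hence
\[
\EE[x_{l+1}-x_l\mid\FF_l]=-x_l/\Phi_l+O(l^{-2}),
\]
and so $\EE x_k\le C\epsilon^c+C/m$. For $m<v\le l$ we have $\EE[D_v(l+1)^2\mid\FF_l]\le(1+C/l)D_v(l)^2$, whence $\EE D_v(k)^2\le C_\epsilon$. Together,
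\[
\frac1k\,\EE\sum_{i\ge M}iN_i(k)\le C\epsilon^c+C/m+C_\epsilon/M .
\]
Let $k\to\infty$, then $M\to\infty$, then $\epsilon\to0$.

(ii) While $D^*(k)=d$, it increases at the next step with probability at least $c_d/k$. So $D^*(k)\to\infty$ almost surely. For every $\epsilon>0$ we have $f(i)\le C_\epsilon+(1+\epsilon)(i-1)i^{\alpha-1}$. As $\sum_v(D_v(k)-1)=k$, it follows that $S_f(k)\le k(C_\epsilon+(1+\epsilon)d^{\alpha-1})$ when $D^*(k)=d$.

Fix $b\in(1/\alpha,1)$. Once $d$ exceeds a constant, the probability of an increase is therefore at least $b(d+1)/k$, and
\[
\EE[1/D^*(k+1)\mid\FF_k]\le(1-b/k)/D^*(k).
\]
From that time on, $k^b/D^*(k)$ is a nonnegative supermartingale, so it is almost surely bounded. With $\sigma=b\alpha-1>0$, we obtain $\inf_kS_f(k)/k^{1+\sigma}>0$ almost surely.

Fix $c>0$ and an integer $R>1/\sigma$. Summing over the times of its first $R$ incoming edges, the probability that node $v\ge3$ exceeds degree $R$ and that this infimum is at least $c$ is at most
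\[
\Big(C\sum_{k\ge v}k^{-1-\sigma}\Big)^R=O(v^{-R\sigma}).
\]
By the Borel--Cantelli lemma, and since $c$ is arbitrary, only finitely many nodes ever exceed degree $R$.

At most one node has unbounded degree, by Rubin's argument \cite{Da}. Construct the process in continuous time, letting each node wait an independent exponential time of rate $f(i)$ at degree $i$. Let $\zeta_v$ be the birth time of $v$ plus the sum of all its waiting times, which is finite. Two nodes $u<v$ of unbounded degree would have $\zeta_u=\zeta_v$, as both would equal the limit of the step times. This has probability zero, because the sum for $v$ has a density and is independent of $\zeta_u$ and the birth time of $v$.

There is thus exactly one hub, and all other degrees are uniformly bounded. The conditional probability of missing the hub at step $k$ is $O(k^{-\sigma})$. L\'evy's lemma gives $D^*(k)\sim k$.
\end{proof}

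\begin{proof}[Proof of Lemma \ref{lem:sep}]
If $f_1$ is superlinear, then $f_2$ is not. Lemma~\ref{lem:large}(ii) gives $D^*(k)\ge cn$ on $J_n$ w.h.p., so $P_{1,k}(\{1,2\})\le Cn^{1-\alpha_1}$. On the other hand $P_{2,k}(\{1,2\})\ge c$, since $N_1(k)+N_2(k)\ge k/2$ and $S_2(k)\le Ck$. So $i_0=2$ works.

Suppose that $f_1$ is not superlinear. We show by induction on $i$ that for every $a\in(0,\gamma)$ there is $c>0$ with $\min_{an\le k\le n}N_i(k)\ge cn$ w.h.p. With the convention $P_k(0)=1$,
\[
N_i(k)=N_i(k-1)+P_k(i-1)-P_k(i)+e_k,
\]
where the $e_k$ are bounded martingale differences. For $k>k_0=\lceil an/2\rceil$, Lemma~\ref{lem:S} gives $P_k(i)\le CN_i(k-1)/n$. So, with $\theta=1-C/n$,
\[
N_i(k)\ge\sum_{l=k_0+1}^k\theta^{k-l}(P_l(i-1)+e_l)\ge c\sum_{l=k_0+1}^kP_l(i-1)-O_p(\sqrt n),
\]
uniformly in $k\le n$, by Doob's inequality. The steps $l\in(k_0,an]$ use $f_1$, and $S_1(l-1)\le Cn$. By the induction hypothesis at $a/2$, or by the convention if $i=1$, they all have $P_l(i-1)\ge c$ w.h.p. This completes the induction.

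Choose $i,i'$ with $f_2(i)/f_1(i)\ne f_2(i')/f_1(i')$. W.h.p.\ $P_{1,k}(i)$ and $P_{1,k}(i')$ are at least $c$ throughout $J_n$. The values of $P_{2,k}/P_{1,k}$ at $i$ and $i'$ have a fixed quotient different from one. So one of them is bounded away from one, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:counts}]
Up to step $\tau$ the process agrees with the one that uses $f_1$ forever. By Lemma~\ref{lem:large}(ii), with probability as close to one as we wish, $D^*(\tau)\ge\tau/2$ and all other degrees in $G(\tau)$ are below a constant. On this event $S_2(k)\ge cn^{\alpha_2}$ for $k\ge\tau$. A given node other than the hub then gains $R$ edges after $\tau$ with probability $O(n^{-R(\alpha_2-1)})$. For $R>1/(\alpha_2-1)$, w.h.p.\ no such node does. So the second largest degree is $O_p(1)$, and the hub misses $o_p(n)$ steps. The formulas for $D^*$ and $S_j$ follow.

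We claim that $N_{\ge i}(k)\sim b_ik^{1-(i-1)\beta}$ for $i\le\rho$. Asymptotic relations in this paragraph are meant both almost surely for the unchanged process and in probability, uniformly on $J_n$, for the changed one. The claim is exact for $i=1$. Assume it for some $i\le\rho$. Then $P_k(i)=O(k^{-i\beta})$, and
\[
N_{>i}(k)=N_{>i}(2)+H_i((2,k]).
\]
Apply L\'evy's lemma to the unchanged process, and Lemma~\ref{lem:conc} to the steps after $\tau$. This gives
\[
N_{>i}(k)=O\Big(\sum_{l\le k}l^{-i\beta}+\log^3k\Big)=O(k^{1-(i-1)\beta-\epsilon})
\]
for some $\epsilon>0$, because $(i-1)\beta<1$. In particular $N_i(k)\sim N_{\ge i}(k)$, and for $i=\rho$ the lemma is proved. If $i<\rho$, then $\alpha_1=\alpha_2$, $f_1(i)=f_2(i)$ and $i\beta<1$. So $P_k(i)\sim b_if_1(i)k^{-i\beta}$ on both sides of $\tau$. The same two tools give $N_{>i}(k)\sim b_{i+1}k^{1-i\beta}$, which is the claim for $i+1$.
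\end{proof}

\subsection{Proof of Corollary \ref{cor:eff}}

\begin{proof}
Give $\tau$ the uniform prior on $U_n$. The posterior $\pi_n'$ is $\pi_n$ conditioned on $U_n$, and $\|\pi_n'-\pi_n\|_1=2\pi_n(\TT\setminus U_n)$. For every $m$, all but a vanishing fraction of the points of $U_n$ are more than $ms$ from its endpoints. Statements (a) and (c) in the proof of Theorem~\ref{thm:main} therefore give $\EE\|\pi_n'-\pi_n\|_1\to0$. By that theorem, $\EE\|\pi_n'-\hat\pi_n\|_1\to0$.

The integrals of a $[0,1]$-valued function under $\pi_n'$ and $\hat\pi_n$ differ by at most $\|\pi_n'-\hat\pi_n\|_1/2$. So the posterior risk of $\hat a_n$ exceeds the minimum by at most $\|\pi_n'-\hat\pi_n\|_1$, and taking expectations proves the first claim. The same bound applied to an indicator proves the second.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Put $\kappa'=\min(\kappa,1)$, so that $\rho\beta\ge\kappa'$. We first show that under $\PP_\tau$, w.h.p.,
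\begin{equation}\label{eq:tv}
\|P_{1,k}-P_{2,k}\|_1\le Cn^{-\kappa'}\qquad\text{for all }k\in J_n .
\end{equation}
If $\alpha_1\ne\alpha_2$, then $\rho=1$, and by \eqref{eq:rare} both laws give the hub mass at least $1-Cn^{-\beta}$. If $\alpha_1=\alpha_2$, use
\[
\|P_{1,k}-P_{2,k}\|_1\le\frac2{S_1(k-1)}\sum_iN_i(k-1)|f_1(i)-f_2(i)| .
\]
Degrees below $\rho$ contribute nothing, and the hub contributes $O(1/n)$. By Lemma~\ref{lem:counts}, the other degrees contribute at most $Cn^{-\rho\beta}$ w.h.p.

Given the selected degree, both rules choose a node of that degree uniformly. For $\tau<\tau'\le n$, couple $\PP_\tau$ and $\PP_{\tau'}$ optimally at each step while the graphs agree. They can separate only in $(\tau,\tau']$. At a step where the inequality in \eqref{eq:tv} holds, they do so with conditional probability at most $Cn^{-\kappa'}$. Hence, uniformly in $\tau$ and $\tau'$,
\begin{equation}\label{eq:couple}
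1-d_{\mathrm{TV}}(\PP_\tau,\PP_{\tau'})\ge(1-Cn^{-\kappa'})^{\tau'-\tau}-o(1).
\end{equation}
For $\kappa\ge1$ and $\tau'=n$, the right side is bounded away from zero. This proves the statement on tests.

For estimation we use the shift argument of \cite[Theorem 2.4]{DGX}. We may assume that $d_n$ is a positive integer. Fix $m$ and let $\tau_u=\tau+3ud_n$ for $1\le u\le m$. The events $\{|a_n-\tau_u|\le d_n\}$ are disjoint, and $d_{\mathrm{TV}}(\PP_\tau,\PP_{\tau_u})\to0$ by \eqref{eq:couple}. So
\[
\sum_{u=1}^m\PP_{\tau_u}(|a_n-\tau_u|\le d_n)\le1+o(1).
\]
Averaging over $\tau\in\TT$ bounds the quantity in the theorem by $1/m+o(1)$, and $m$ is arbitrary.

Finally, suppose that $a_n/n$ is consistent for every $t^\star$. By dominated convergence, the average of $\PP_\tau(|a_n-\tau|\le\epsilon n)$ tends to one for each $\epsilon>0$, and hence for some sequence $\epsilon_n\to0$. We have shown that this is impossible when $\kappa\ge1$.
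\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

\begin{proof}
We use the notation and statements (a)--(c) from the proof of Theorem~\ref{thm:main}.

(i) The proof of Lemma~\ref{lem:sep} shows that every $p_i$ is positive, so $Q_1\neq Q_2$. For fixed $k$, Lemma~\ref{lem:large}(i) gives $S_j(\tau+k)/\tau\pto\sum_ip_if_j(i)$. Hence $P_{j,\tau+k}\pto Q_j$ in total variation. By successive conditioning, $(X_{\tau+k})_{|k|\le m}\Rightarrow(\xi_k)_{|k|\le m}$, and so $(w(\tau+k))_{|k|\le m}\Rightarrow(e^{Z(k)})_{|k|\le m}$. The walk $Z$ drifts downwards in both directions, so $e^Z$ is summable. Statements (a) and (b) now give the claim.

(ii) By ($*$), the indicators $1_{\{X_k=r\}}$ with $|k-\tau|\le ms$ can be coupled to agree w.h.p.\ with independent Bernoulli variables. These have mean $\mu_1/s$ for $k\le\tau$ and $\mu_2/s$ for $k>\tau$. So the points defining $w_n^*$ converge to $\Pi$ on $[-m,m]$. The function $w^*$ is almost surely integrable, by the law of large numbers for $\Pi$. By \eqref{eq:approx} and (a), the function $u\mapsto\hat w(\tau+\lfloor us\rfloor)$, extended by zero, converges in law to $w^*$ in $L^1(\mathbb R)$. The limit is positive on an interval and zero elsewhere. Its median is therefore unique, and the continuous mapping theorem applies.

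(iii) For $k\in\{\tau,\tau+1\}$, Lemmas~\ref{lem:S} and~\ref{lem:large}(ii) show that the mass of the hub tends to one under $P_{1,k}$ and to zero under $P_{2,k}$. So $\EE[R_k^{1/2}\mid\FF_{k-1}]\pto0$, and $R_\tau,R_{\tau+1}\pto0$. The other factors are $O_p(1)$, so (a) gives $\pi_n(\tau)\pto1$. By Theorem~\ref{thm:main}, also $\hat\pi_n(\tau)\pto1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:affine}}

\begin{proof}
Use the parameter $\theta=1/(2+\delta)$, which ranges over a compact subinterval of $(0,1)$. Up to a term free of $\theta$, the log-likelihood of a set $A$ of steps is
\[
\ell_A(\theta)=\sum_{k\in A}\log(1+\theta(X_k-2)).
\]
The derivative $u_k(\theta)$ of the $k$th term is bounded in absolute value by a constant $L\ge1$, and $|u_k(\theta)|\ge1$ if $X_k=1$. Since $\ell_A''=-\sum_{k\in A}u_k^2$, we have $H_1(A)\le-\ell_A''\le L^2|A|$. At the true parameter, $u_k$ has conditional mean $(k-1)^{-1}\sum_v(D_v(k-1)-2)=0$.

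Put $d=|\theta_1-\theta_2|\asymp|\delta_1-\delta_2|$. We must bound $\PP_\tau(|n\hat t_n-\tau|\ge y)$ by $Ce^{-cd^2y}$. We may assume that $d^{-2}\le y\le n$ and that $n$ is large. Let $U$ be the martingale of partial sums of the $u_k$ at the true parameters, and let $V$ be that of $1_{\{X_k=1\}}-P_k(1)$. Apply the maximal Azuma inequality on the ranges $|m-\tau|\le2^ly$, $l\ge0$. For any fixed $\epsilon>0$, outside an event of probability $Ce^{-cd^2y}$,
\[
|U_m-U_\tau|+|V_m-V_\tau|\le\frac{\gamma\epsilon d}4\max(|m-\tau|,y)\qquad(2\le m\le n).
\]
Also $P_k(1)\le1-1/(2+K)$ and $N_1(k)=k-2-H_1((2,k])$. By Azuma's inequality, outside an event of probability $Ce^{-cn}$ we have $N_1(k-1)\ge ck$, and hence $P_k(1)\ge c'$, for all $k\ge\gamma n/4$. We work outside these two events.

Let $m\in\TT$ with $m\ge\tau+y$, and suppose $\theta_1<\theta_2$. The other three cases are symmetric. Put $A_1=(2,\tau]$, $A_2=(\tau,m]$ and $A_3=(m,n]$, so that $|A_1|,|A_3|\ge\gamma n/2$. The bounds above give a constant $p\in(0,1)$ such that, for all small $\epsilon$ and $i=1,2,3$,
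\[
p|A_i|\le-\ell_{A_i}''\le L^2|A_i|,\qquad |\ell_{A_i}'|\le\epsilon d|A_i|\ \text{ at the true parameter of }A_i .
\]
Let $\vartheta$ maximize $\ell_{A_1\cup A_2}$ and let $\vartheta'$ maximize $\ell_{A_3}$. Then $|\vartheta'-\theta_2|\le\epsilon d/p$. With $\sigma=\gamma p/(8L^2)$ and $\epsilon$ small,
\[
\ell_{A_1\cup A_2}'(\theta_2-\sigma d)\le dn(\epsilon-\gamma p/4+L^2\sigma)<0,
\]
so $\vartheta\le\theta_2-\sigma d$ by concavity. For $\epsilon\le p\sigma/4$, Taylor expansion at $\theta_2$ gives
\begin{align*}
\ell_{A_2}(\vartheta)-\ell_{A_2}(\theta_2)&\le-p\sigma^2d^2|A_2|/4,\\
\ell_{A_2}(\vartheta')-\ell_{A_2}(\theta_2)&\ge-\epsilon^2(1/p+L^2/p^2)d^2|A_2| .
\end{align*}
For a small enough constant $\epsilon$, we conclude that $\ell_{A_2}(\vartheta)<\ell_{A_2}(\vartheta')$. Therefore
\[
\ell_{A_1\cup A_2}(\vartheta)+\ell_{A_3}(\vartheta')<\ell_{A_1}(\vartheta)+\ell_{A_2\cup A_3}(\vartheta').
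\]
The left side is the maximized log-likelihood with changepoint $m$. The right side is at most the maximized log-likelihood with changepoint $\tau$. So no $m$ with $|m-\tau|\ge y$ is a maximizer.
\end{proof}

\end{document}
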